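# A Short Convergence Proof for Distributed AMSGrad with Compressed Gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the convergence theorem for Comp-AMS, the distributed AMSGrad method with error feedback of Li, Karimi and Li (2022). Momentum and compression both postpone part of the gradient, and the total postponed amount obeys a one-line recursion. The triangle inequality, applied to whole trajectories, bounds this amount almost surely and in mean square at once. One descent inequality then finishes the proof. The theorem as printed is false for some parameters, because of two slips in its derivation, and we give counterexamples. Our bound implies the corrected theorem for all parameters, including the linear speedup. It also implies the printed inequality, with its exact constants and step size, whenever the stabilizer $\epsilon$ is small enough.

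## 1 Introduction

Suppose that $n$ workers and a server cooperate to solve

$$\min_{\theta\in\mathbb R^d} f(\theta),\qquad f=\frac1n\sum_{i=1}^n f_i,$$

where each $f_i$ is smooth and possibly non-convex, and worker $i$ can sample stochastic gradients of $f_i$.

**Compression and adaptivity.** In Comp-AMS (Li, Karimi and Li, 2022; henceforth LKL), each worker sends a compressed gradient and saves the compression error for later rounds. The server feeds the average message to AMSGrad (Reddi et al., 2018). Theorem 1 of LKL bounds the mean squared gradient norm over $T$ rounds, and yields the rate $\mathcal O(1/\sqrt{nT})$.

**The existing proof.** LKL treat the two mechanisms in turn. They introduce a fictitious uncompressed momentum, a moving average of the errors, and two successive virtual iterates. They split the descent inequality into four terms and estimate these with five lemmas, which involve nested geometric sums.

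**Our contributions.**

- We give a proof with one virtual iterate and one lemma. The lemma follows from the triangle inequality, and no recursion is unrolled. The only outside facts used are textbook inequalities.
- We recover the theorem of LKL in corrected form for all parameters, with second-order variance terms smaller by a factor $\sqrt\epsilon/C_0\le1$. We recover it exactly as printed when $L\sqrt\epsilon\max\{n,C_1\}\le C_0$. The constants are defined in Section 4.
- We do not prove the printed inequality for all parameters, because it is false in that generality. The corrected statement departs from it in three ways, and we give a counterexample for each.

## 2 Related Work

### 2.1 Virtual Iterates for Error Feedback

Stich et al. (2018) and Karimireddy et al. (2019) analyze error feedback by subtracting the stored error from the iterate, in the spirit of the perturbed iterates of Mania et al. (2017). A similar shift removes momentum (Ghadimi et al., 2015; Yang et al., 2016). Zheng et al. (2019) handle both effects for SGD. For a different, unpreconditioned method that compresses the momentum, Moayedikia (2026) shifts the iterate by the cumulative difference between gradients and steps. Our virtual iterate belongs to this line of work.

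### 2.2 Analyses of Adaptive Methods

We use a standard device for AMSGrad: replace the current preconditioner by the previous one and telescope the differences (Zhou et al., 2018; Chen et al., 2019; LKL). Alacaoglu et al. (2020) and Défossez et al. (2022) give simplified proofs for adaptive methods without compression.

With compression, the closest works after LKL are Li and Li (2022), who carry its auxiliary sequences over to federated learning under an extra assumption, and Modoranu et al. (2024), who obtain a single-machine extension with a compressed error buffer. We know of no shorter proof of the distributed theorem.

## 3 The Compressed Adaptive Method

### 3.1 Gradient Compressors

Throughout, $\|\cdot\|$ is the Euclidean norm of a vector or the operator norm of a matrix.

**Assumption 1.** There is $q\in[0,1)$ such that $\|\mathcal C(x)-x\|\le q\|x\|$ for all $x\in\mathbb R^d$.

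For example, Top-$k$ keeps the $k$ coordinates of largest magnitude and has $q^2=1-k/d$.

### 3.2 Comp-AMS and Its Backlog

Fix $\beta_1,\beta_2\in[0,1)$, $\epsilon>0$, $\eta>0$ and $\theta_1\in\mathbb R^d$. Starting from $e_{1,i}=m_0=v_0=\hat v_0=0$, round $t$ computes

$$
\begin{aligned}
\text{worker } i:\quad&\tilde g_{t,i}=\mathcal C(g_{t,i}+e_{t,i}), && e_{t+1,i}=e_{t,i}+g_{t,i}-\tilde g_{t,i},\\
\text{server}:\quad&\tilde g_t=\tfrac1n\textstyle\sum_i\tilde g_{t,i}, && m_t=\beta_1m_{t-1}+(1-\beta_1)\tilde g_t,\\
&v_t=\beta_2v_{t-1}+(1-\beta_2)\tilde g_t^2, && \hat v_t=\max\{\hat v_{t-1},v_t\},\\
&\theta_{t+1}=\theta_t-\eta A_tm_t, && A_t=\operatorname{diag}(\hat v_t+\epsilon)^{-1/2}.
\end{aligned}
$$

Here $g_{t,i}$ is a stochastic gradient of $f_i$ at $\theta_t$, squares and maxima are coordinatewise, and $A_0=\epsilon^{-1/2}I$. Let $\bar g_t$ and $\bar e_t$ be the averages of $g_{t,i}$ and $e_{t,i}$ over the workers, so that $\tilde g_t=\bar g_t+\bar e_t-\bar e_{t+1}$. Put

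$$b=\frac{\beta_1}{1-\beta_1},\qquad c=\frac q{1-q},\qquad r_t=\bar e_t+b\,m_{t-1}.$$

The momentum update reads $(1+b)m_t=bm_{t-1}+\tilde g_t$, which is the same as

$$m_t+r_{t+1}=r_t+\bar g_t. \tag{1}$$

Since $r_1=0$, the vector $r_t$ is the *backlog*: the gradient mass that has been sampled but not yet applied. Multiply (1) by $\beta_1$ and substitute $\beta_1m_t=(1-\beta_1)(r_{t+1}-\bar e_{t+1})$ to get

$$r_{t+1}=\beta_1(r_t+\bar g_t)+(1-\beta_1)\bar e_{t+1}. \tag{2}$$

Thus momentum acts as a second error-feedback buffer, which retains the fraction $\beta_1$ of its input.

**Comparison with LKL.** Our virtual iterate $\theta_t-\eta A_{t-1}r_t$ is the same point that LKL reach after their two changes of variable. The simplification is to work with (1) and (2) directly. Identity (1) gives the dynamics of that point in one line. Recursion (2) lets a single norm estimate replace their Lemmas 1–4.

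## 4 Convergence Analysis

We keep the assumptions of LKL. The conditioning and the independence across workers, which they use implicitly to obtain $\sigma^2/n$, are written out.

**Assumption 2.** Each $\nabla f_i$ is $L$-Lipschitz.

**Assumption 3.** Given the history before round $t$, the vectors $g_{t,1},\dots,g_{t,n}$ are independent with means $\nabla f_i(\theta_t)$. Almost surely, $\|g_{t,i}\|\le G$.

**Assumption 4.** For all $t$ and $i$, $\mathbb E\|g_{t,i}-\nabla f_i(\theta_t)\|^2\le\sigma^2$ and $\frac1n\sum_j\|\nabla f_j(\theta_t)-\nabla f(\theta_t)\|^2\le\sigma_g^2$.

The constants of LKL are

$$C_0=\sqrt{\frac{4(1+q^2)^3}{(1-q^2)^2}G^2+\epsilon},\qquad C_1=b+\frac{2q}{1-q^2},\qquad C_2=b^2+\frac{4q^2}{(1-q^2)^2}.$$

Since $c\le 2q/(1-q^2)$, we have $b+c\le C_1$ and $b^2+c^2\le C_2\le C_1^2$. Write $\Delta=f(\theta_1)-\inf f$ and

$$S=\frac1T\sum_{t=1}^T\mathbb E\|\nabla f(\theta_t)\|^2,\qquad R=\frac{(1+C_1)G^2d}{\sqrt\epsilon}+\frac{\eta(1+2C_1)C_1LG^2d}{\epsilon}.$$

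The following result is proved in Appendix A.

**Theorem 1.** *Under Assumptions 1–4, suppose that*

$$\frac{\eta L}{\epsilon}+\frac{3\eta^2L^2(b^2+c^2)}{\epsilon^{3/2}}\le\frac1{3C_0}. \tag{3}$$

*Then, for every $T\ge1$,*

$$S\le2C_0\left(\frac{\Delta}{T\eta}+\frac{\eta L\sigma^2}{n\epsilon}+\frac{3\eta^2L^2}{\epsilon^{3/2}}\Big[\frac{b^2\sigma^2}{n}+c^2(\sigma^2+\sigma_g^2)\Big]+\frac RT\right). \tag{4}$$

**Relation to the printed statement.** Theorem 1 of LKL asserts that, for $\eta\le\eta_0:=\epsilon/\big(3C_0\sqrt{2L\max\{2L,C_1\}}\big)$,

$$S\le2C_0\left(\frac{\Delta}{T\eta}+\frac{\eta L\sigma^2}{n\epsilon}+\frac{3\eta^2LC_0C_1^2\sigma^2}{n\epsilon^2}+\frac{12\eta^2q^2LC_0\sigma_g^2}{(1-q^2)^2\epsilon^2}+\frac RT\right). \tag{5}$$

Their appendix has $C_2$ in place of $C_1$ in $\eta_0$. Two slips occur in their estimate of "term IV":

- The quantity $\|\nabla f(\theta_t)-\nabla f(x_t)\|^2$ is bounded with the factor $L$ where smoothness gives $L^2$.
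- The term $\sigma^2$ supplied by their Lemma 3 is divided by $n$ when terms are collected.

With these repaired, their argument gives, for $\eta\le\eta_1:=\epsilon/\big(3C_0L\sqrt{2\max\{2,C_2\}}\big)$,

$$S\le2C_0\left(\frac{\Delta}{T\eta}+\frac{\eta L\sigma^2}{n\epsilon}+\frac{3\eta^2L^2C_0b^2\sigma^2}{n\epsilon^2}+\frac{12\eta^2q^2L^2C_0(\sigma^2+\sigma_g^2)}{(1-q^2)^2\epsilon^2}+\frac RT\right). \tag{6}$$

**Corollary 1.** *Let Assumptions 1–4 hold.*

*(i) The corrected bound (6) holds for every $\eta\le\eta_1$.*

*(ii) If $L\sqrt\epsilon\max\{n,C_1\}\le C_0$, the printed bound (5) holds for every $\eta\le\eta_0$.*

*Proof.* In both cases the first term of (3) is at most $1/(6C_0)$.

In case (i), the second term is at most $\sqrt\epsilon/(6C_0^2)\le1/(6C_0)$. Then (4) implies (6), because $\epsilon^{-3/2}\le C_0\epsilon^{-2}$ and $c^2\le4q^2/(1-q^2)^2$.

In case (ii), the second term is at most $LC_1\sqrt\epsilon/(6C_0^2)\le1/(6C_0)$. The square bracket in (4) is at most $C_1^2\sigma^2+c^2\sigma_g^2$, and $L^2\epsilon^{-3/2}\le LC_0/(n\epsilon^2)$. This gives (5). ∎

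For the value $\epsilon=10^{-8}$ used by LKL, the condition in (ii) reads $L\max\{n,C_1\}\le10^4C_0$.

**Linear speedup.** The corrections leave the rates announced by LKL intact. Substituting their step size into (6) gives the following.

**Corollary 2.** *Under Assumptions 1–4, let $T\ge n/\min\{\eta_0,\eta_1\}^2$ and $\eta=\sqrt{n/T}$. Then*

$$S=\mathcal O\left(\frac{1+\sigma^2}{\sqrt{nT}}+\frac{n(\sigma^2+\sigma_g^2)+d}{T}\right),$$

*with a constant depending only on $\Delta,L,G,\epsilon,\beta_1,q$.*

The choice $n=1$ gives the single-machine rate.

## 5 Counterexamples to the Printed Bound

This section explains why (5) must be corrected. It plays no part in the proof of Theorem 1.

### 5.1 Common Setup

Take $\beta_1=0$. Let $h:\mathbb R\to\mathbb R$ be the convex $L$-smooth function with $h(0)=0$ whose derivative $h'(u)$ is $Lu$ clipped to $[-\frac18,\frac18]$. In every example $f(\theta)=h(\theta^{(1)})$, where the superscript denotes the first coordinate.

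Suppose that $|\tilde g_t^{(1)}|\ge3/8$. Since $A_t\succeq C_0^{-1}I$ by (8) below, the first coordinate moves by at least $3\eta/(8C_0)$. One endpoint of this move is at distance at least $3\eta/(16C_0)$ from zero, so

$$\|\nabla f(\theta_t)\|^2+\|\nabla f(\theta_{t+1})\|^2\ge\delta^2,\qquad \delta=\min\Big\{\frac18,\frac{3\eta L}{16C_0}\Big\}.$$

Consequently,

$$\Pr\big(|\tilde g_t^{(1)}|\ge\tfrac38\big)\ge\tfrac12\ \text{ for all }t\quad\Longrightarrow\quad\liminf_{T\to\infty}S\ge\delta^2/4. \tag{7}$$

The examples apply to both versions of $\eta_0$. They also survive a slight increase of $\sigma$, so it does not matter that LKL state the variance bound as a strict inequality.

### 5.2 The Factor $L^2$

Take $d=2$, $n=3$, the Top-1 compressor, and exact gradients of $f_i(\theta)=h(\theta^{(1)})+\langle a_i,\theta\rangle$, where

$$a_1=(1,\tfrac32),\qquad a_2=(1,-\tfrac32),\qquad a_3=(-2,0).$$

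The assumptions hold with $q^2=\frac12$, $G=3$, $\sigma=0$ and $\sigma_g^2=\frac72$. Write $s_t=h'(\theta_t^{(1)})$, so that $|s_t|\le\frac18$.

Worker 3 always sends $(-2+s_t,0)$. By induction, workers 1 and 2 alternate:

- In an odd round they compress $(1+s_t,\pm3)$, or $(1+s_1,\pm\frac32)$ if $t=1$, and send the second coordinate.
- In an even round they compress $(2+s_{t-1}+s_t,\pm\frac32)$ and send the first coordinate.

Thus $\tilde g_t^{(1)}$ equals $(-2+s_t)/3$ or $(2+2s_{t-1}+3s_t)/3$, and (7) applies.

Choose $\eta=\epsilon/(6C_0L)$, which equals $\eta_0$ for large $L$. Then $\delta>0$ does not depend on $L$, whereas the limit of the right side of (5) as $T\to\infty$ is $\mathcal O(1/L)$. So (5) fails for large $L$ and $T$.

### 5.3 Compression Noise Need Not Average Out

Take $d=1$, $f_i=h$ and $g_{t,i}=h'(\theta_t)+\xi_{t,i}$, with independent uniform signs $\xi_{t,i}$. Let

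$$\mathcal C(x)=\begin{cases}x-\frac12,&\frac78\le|x|\le\frac98,\\ x,&\text{otherwise.}\end{cases}$$

The assumptions hold with $q=\frac47$, $G=\frac98$, $\sigma=1$ and $\sigma_g=0$.

If $e_{t,i}=0$, the first case of $\mathcal C$ applies and $e_{t+1,i}=\frac12$. If $e_{t,i}=\frac12$, the second case applies and $e_{t+1,i}=0$. All workers therefore make the same error, and

$$\tilde g_t=h'(\theta_t)+\frac1n\sum_i\xi_{t,i}+\frac{(-1)^t}2.$$

The noise is symmetric, so (7) applies.

Fix any $L,\eta>0$. Then $\delta$ does not depend on $n$, whereas the limit of the right side of (5) is $\mathcal O(1/n)$. So (5) fails for large $n$ and $T$, and a noise term without the factor $1/n$ is unavoidable.

### 5.4 The Step Size

Take $n=d=1$, $\beta_2=0$, $\epsilon=1$, $L=50$, exact gradients, and $\mathcal C(x)=(1+q)x$ with $q=0.9$. For $0<G\le\frac18$, set

$$\theta_1=G/L,\qquad \eta L=\tfrac2{19}\sqrt{1+(1.9G)^2}.$$

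As $G\to0$, we have $\eta L\to\frac2{19}$ and $\eta_0L\to\frac16$. Hence $\eta\le\eta_0$ for small $G$.

Error feedback gives $\tilde g_1=1.9G$ and $\tilde g_{t+1}=(1+q)\bar g_{t+1}-q\tilde g_t$. As long as $\hat v_t=(1.9G)^2$ and the iterates lie in the quadratic part of $h$, the model update gives $\bar g_{t+1}=\bar g_t-\frac2{19}\tilde g_t$. By induction,

$$L\theta_t=\bar g_t=\frac G{19}\big((-1)^{t-1}+18q^{t-1}\big),\qquad \tilde g_t=G\big((-1)^{t-1}+q^t\big).$$

Both provisos persist, because these formulas give $|L\theta_t|\le G$ and $|\tilde g_t|\le1.9G$.

Thus $S\to G^2/361$, while the right sides of (5) and (6) tend to zero. Neither bound can hold on the whole range $\eta\le\eta_0$ for all parameters.

## 6 Conclusion

The descent analysis of Comp-AMS sees momentum and error feedback through one vector, the backlog. Its recursion can be estimated in a trajectory norm without being solved. This gives a short proof of the corrected convergence theorem and its linear speedup, and of the printed theorem for small $\epsilon$.

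## A Proof of Convergence Results

For a family of random vectors $u=(u_{t,i})_{t\le T,\,i\le n}$, define the norms

$$|u|_2=\Big(\frac1{nT}\sum_{t,i}\mathbb E\|u_{t,i}\|^2\Big)^{1/2},\qquad |u|_\infty=\max_{t,i}\ \operatorname{ess\,sup}\|u_{t,i}\|.$$

We write $g=(g_{t,i})$ and $e=(e_{t,i})$. Families without a worker index, such as $\bar g=(\bar g_t)$, $\tilde g=(\tilde g_t)$ and $r=(r_t)$, are regarded as constant in $i$.

### A.1 Proof of Theorem 1

Write $\nabla_t=\nabla f(\theta_t)$ and $D_t=A_{t-1}-A_t$.

**Almost sure bounds.** Assumption 3 gives $\|\bar g_t\|\le G$ and $\|\nabla_t\|\le G$. Lemma 1 below, with $p=\infty$, gives $\|r_t\|\le C_1G$ and

$$\|\tilde g_t\|\le(1+2c)G=\frac{(1+q)^2}{1-q^2}G\le\frac{2(1+q^2)}{1-q^2}G\le\sqrt{C_0^2-\epsilon}.$$

Hence the coordinates of $\hat v_t$ stay in $[0,C_0^2-\epsilon]$. They are also nondecreasing in $t$, so for $t\le T$,

$$C_0^{-1}I\preceq A_t\preceq A_{t-1}\preceq\epsilon^{-1/2}I,\qquad\sum_{t=1}^T\|D_t\|\le\operatorname{tr}(A_0-A_T)\le\frac d{\sqrt\epsilon}. \tag{8}$$

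**The descent inequality.** Let $x_t=\theta_t-\eta A_{t-1}r_t$. Then $x_1=\theta_1$, and smoothness gives

$$\|\nabla f(x_t)-\nabla_t\|\le\eta L\|r_t\|/\sqrt\epsilon. \tag{9}$$

By (1), $x_{t+1}=\theta_t-\eta A_t(m_t+r_{t+1})=\theta_t-\eta A_t(r_t+\bar g_t)$. Therefore

$$\frac{x_{t+1}-x_t}{\eta}=-A_{t-1}\bar g_t+D_t(\bar g_t+r_t)=-A_t\bar g_t+D_tr_t .$$

Apply $f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+\frac L2\|y-x\|^2$, using the first expression in the linear term and the second in the quadratic term. With $\|u+w\|^2\le2\|u\|^2+2\|w\|^2$, we obtain

$$\frac{f(x_{t+1})-f(x_t)}\eta\le-\langle\nabla f(x_t),A_{t-1}\bar g_t\rangle+\frac{\eta L}\epsilon\|\bar g_t\|^2+\rho_t, \tag{10}$$

where $\rho_t=\langle\nabla f(x_t),D_t(\bar g_t+r_t)\rangle+\eta L\|D_tr_t\|^2$.

**Bounding the remainder.** By (9), $\|\nabla f(x_t)\|\le(1+\eta LC_1/\sqrt\epsilon)G$. Using $\|D_t\|\le\epsilon^{-1/2}$ and (8),

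$$\sum_{t=1}^T\rho_t\le G^2\left[\Big(1+\frac{\eta LC_1}{\sqrt\epsilon}\Big)(1+C_1)+\frac{\eta LC_1^2}{\sqrt\epsilon}\right]\sum_{t=1}^T\|D_t\|\le R.$$

**Bounding the main term.** Both $x_t$ and $A_{t-1}$ are determined before round $t$. In expectation, we may therefore replace $\bar g_t$ by $\nabla_t$ in the inner product in (10). Put $w_t=\nabla f(x_t)-\nabla_t$. Young's inequality in the inner product defined by $A_{t-1}$, followed by (8) and (9), gives

$$
\begin{aligned}
\langle\nabla_t+w_t,A_{t-1}\nabla_t\rangle
&\ge\frac56\langle\nabla_t,A_{t-1}\nabla_t\rangle-\frac32\langle w_t,A_{t-1}w_t\rangle\\
&\ge\frac{5}{6C_0}\|\nabla_t\|^2-\frac{3\eta^2L^2}{2\epsilon^{3/2}}\|r_t\|^2 .
\end{aligned}
$$

**Summing.** Take expectations in (10) and average over $t\le T$. The left side telescopes, and

$$\frac{5S}{6C_0}\le\frac\Delta{T\eta}+\frac{\eta L}\epsilon|\bar g|_2^2+\frac{3\eta^2L^2}{2\epsilon^{3/2}}|r|_2^2+\frac RT. \tag{11}$$

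Lemma 1 with $p=2$ gives $|r|_2^2\le2b^2|\bar g|_2^2+2c^2|g|_2^2$. Under Assumptions 3 and 4, the decomposition into mean and variance gives

$$|\bar g|_2^2\le S+\frac{\sigma^2}n,\qquad|g|_2^2\le S+\sigma_g^2+\sigma^2 .$$

Insert these bounds in (11). The coefficient of $S$ on the right is exactly the left side of (3), so it is at most $1/(3C_0)$. Moving this term to the left leaves at least $S/(2C_0)$ there, and the remaining terms are those in (4). ∎

### A.2 An Intermediate Lemma

**Lemma 1.** *Under Assumptions 1 and 3, for $p\in\{2,\infty\}$,*

$$|r|_p\le b\,|\bar g|_p+c\,|g|_p,\qquad|\tilde g|_p\le(1+2c)\,|g|_p .$$

*Proof.* We drop the subscript $p$. All norms below are finite, since the gradients are bounded and there are finitely many rounds. By convexity, averaging over the workers does not increase either norm. Let $u^+$ denote the shifted family $u^+_t=u_{t+1}$. If $u_1=0$, then $|u|\le|u^+|$. This applies to $e$ and to $r$.

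Assumption 1 gives $\|e_{t+1,i}\|\le q\|e_{t,i}+g_{t,i}\|$. Hence

$$|e^+|\le q\,(|e^+|+|g|),\qquad\text{so}\qquad|e|\le|e^+|\le c\,|g|.$$

In the same way, (2) gives

$$|r^+|\le\beta_1(|r^+|+|\bar g|)+(1-\beta_1)|e^+|,\qquad\text{so}\qquad|r|\le|r^+|\le b\,|\bar g|+c\,|g|.$$

Finally, $\tilde g=\bar g+\bar e-\bar e^+$ gives $|\tilde g|\le(1+2c)|g|$. ∎
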